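\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Lower bounds for Newton-type methods for non-symmetric tensor $Z$-eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a symmetric tensor of norm one, a feasible descent method finds a $Z$-eigenpair with residual $\epsilon$ in $O(\epsilon^{-2})$ iterations, whatever the dimension $n$ is. We show that this fails without symmetry. For every odd order $m\ge3$ there is a constant $\epsilon_m>0$ such that, in the worst case, every deterministic method needs $\Omega(n^m)$ linear measurements of the tensor to reach the residual $\epsilon_m$. Up to a constant factor, this is the cost of reading the whole tensor. The optimal deterministic numbers of Jacobian evaluations and of tensor-vector products are therefore $\Theta(n^{m-2})$ and $\Theta(n^{m-1})$. Randomized methods need $\Omega(n^{m-1}/\log n)$ measurements. For even order and odd dimension, both lower bounds hold with one power of $n$ less. The construction also gives a polynomial map of degree two that sends the unit ball of $\ell_2$ into itself and moves every point by at least a fixed distance.
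\end{abstract}

\section{Introduction}\label{intro}

We write $\mathbb R^{[m,n]}$ for the space of real tensors ${\cal A}=(a_{i_1\ldots i_m})$ of order $m$ and dimension $n$, and $\mathbb B$ for the unit sphere of $\mathbb R^n$. Each tensor defines a homogeneous polynomial map by
\[
({\cal A}x^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}.
\]
We put ${\cal A}x^m=\ip{x}{{\cal A}x^{m-1}}$ and $\|{\cal A}\|=\max_{x\in\mathbb B}\|{\cal A}x^{m-1}\|$. Following Lim \cite{Lim} and Qi \cite{Qi}, $(x,\lambda)\in\mathbb B\times\mathbb R$ is a $Z$-eigenpair if ${\cal A}x^{m-1}=\lambda x$. Iterative methods usually stop on the following test.

\begin{definition}
Let $F(x)={\cal A}x^{m-1}-({\cal A}x^m)x$. A point $x\in\mathbb B$ is an $\epsilon$-eigenvector of $\cal A$ if $\|F(x)\|\le\epsilon$. Equivalently, $\|{\cal A}x^{m-1}-\lambda x\|\le\epsilon$ for some real $\lambda$.
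\end{definition}

For a symmetric tensor, $F$ is the gradient on $\mathbb B$ of $\phi(x)={\cal A}x^m/m$, and many methods are available. Kolda and Mayo \cite{KM} gave a shifted power method, and Jaffe et al.\ \cite{JWN} studied Newton correction methods. Li, Bai and Xu \cite{LBX} proposed feasible descent and Newton methods. In their experiments the number of iterations hardly changed with $n$. This agrees with the theory of smooth minimization, where the bounds for second-order methods do not depend on the dimension \cite{ABBC,HZ}. They ended their paper by asking for globally and quadratically convergent Newton methods for non-symmetric tensors.

A non-symmetric tensor still has a $Z$-eigenpair whenever $m$ or $n$ is odd \cite[Corollary 2.3]{CS}. Nie and Zhang \cite{NZ} compute real eigenpairs by semidefinite relaxations, and Chen et al.\ \cite{CHZ} use homotopies. Hillar and Lim \cite{HL} proved that testing a prescribed eigenvalue is NP-hard. Their result holds for symmetric tensors too, so it does not tell what is lost with symmetry when any one eigenpair, to a fixed residual, is enough. Lower bounds for fixed points of general Lipschitz maps go back to Hirsch et al.\ \cite{HPV}, and Rubinstein \cite{Rub} adapted their construction to the Euclidean norm at constant accuracy. Those maps are not polynomials of bounded degree.

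In this paper we prove lower bounds in a model that contains the usual power, Newton and homotopy methods.

\begin{definition}
A measurement of $\cal A$ is the exact value of a linear functional on $\mathbb R^{[m,n]}$. A method makes a sequence of measurements, each chosen from the earlier answers, and then returns a point of $\mathbb B$. Its rules are measurable, and its computation is unrestricted. A randomized method may also use a random seed.
\end{definition}

A product ${\cal A}x^{m-1}$ costs $n$ measurements. The Jacobian of this map at one point costs $n^2$ measurements, and it determines $F(x)$ and $F'(x)$. A symmetric tensor with $\|{\cal A}\|\le1$ needs at most $4\epsilon^{-2}+1$ products (Proposition \ref{sym}). For general tensors with $\|{\cal A}\|\le1$ we obtain the following worst-case results. In the first two, $\epsilon_m>0$ is a small constant that depends only on $m$ and that we do not compute.
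\begin{itemize}
\item For odd $m\ge3$, a deterministic method needs $\Omega(n^m)$ measurements to find an $\epsilon_m$-eigenvector. The optimal numbers of Jacobians and of products are $\Theta(n^{m-2})$ and $\Theta(n^{m-1})$ (Theorem \ref{det} and Corollary \ref{tight}).
\item For odd $m\ge 3$, a randomized method needs $\Omega(n^{m-1}/\log n)$ measurements (Theorem \ref{rand}). For even $m\ge4$ and odd $n$, both lower bounds hold with $m-1$ in place of $m$ in the exponent.
\item For every $\epsilon<1$ and every $k$ there is an odd order in which even a randomized method that works with Jacobians needs more than $n^k$ of them to find an $\epsilon$-eigenvector (Corollary \ref{amp}).
\end{itemize}
Thus, in odd order, any deterministic method of the kind asked for in \cite{LBX} has a global phase that costs, on some tensors, a constant fraction of the evaluations that would determine the whole map ${\cal A}x^{m-1}$.

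The obstruction is already visible in infinite dimension. Kakutani \cite{Kak} found a continuous self-map of the Hilbert ball without fixed points. Lipschitz self-maps without even approximate fixed points were found by Benyamini and Sternfeld \cite{BS} and by Lin and Sternfeld \cite{LS}, and smooth ones by Azagra and Cepedello Boiso \cite{AC}. Polynomial examples do not follow by a general approximation argument, because the Weierstrass theorem fails on the Hilbert ball \cite{NS}. Theorem \ref{hilbert} gives an example of degree two, the least possible degree. We know of no earlier polynomial example.

Several ideas are borrowed. The flow around a path in Section \ref{map} follows \cite{LS,HPV}, and our feedback term conserves energy like the quadratic gates of Tao \cite{Tao}. Storing about $n^d$ vectors in a map of degree $d$ is the principle of higher-order associative memories \cite{New,KH}. Resisting oracles are due to Nemirovski and Yudin \cite{NY}. The randomized argument uses a direct sum of information as in \cite{BJKS}, and compares two completions of one instance as in \cite{GP}.

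Section \ref{map} turns a stored path into a tensor. Sections \ref{secdet} and \ref{secrand} treat deterministic and randomized methods, and Section \ref{con} concludes.

Throughout, $d\ge2$ is an even integer, with $d=m-1$ for odd $m$ and $d=m-2$ for even $m$. Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $d$. We write $s_\pm=\max\{\pm s,0\}$ and denote the Frobenius norm by $\|\cdot\|_F$. By polarization, a homogeneous polynomial map of degree $d$ that is bounded by $M$ on the unit ball is $CM$-Lipschitz there.

\section{A polynomial map that follows a path}\label{map}

In this section we build a tensor whose approximate eigenvectors all point to the end of a given path. No constant depends on the length of the path or on the dimension, which may be infinite.

\subsection{A continuous map}

A \emph{track} is a finite or countable directed graph with a vertex $0$ and a colouring $\chi$ by $\{0,1\}$, subject to the following conditions. Each vertex $i$ has at most one successor $i^+$. The vertex $0$ has no predecessor, and every other vertex has exactly one, $i^-$. Adjacent vertices have different colours, and there is no cycle of length two. A \emph{sink} is a vertex without a successor. A vertex is \emph{terminal} if it is a sink or the predecessor of a sink.

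Let $H=H_0\oplus H_1$ be an orthogonal sum of real Hilbert spaces, and write $y=y_0+y_1$ accordingly. We attach a unit vector $v_i\in H_{\chi(i)}$ to each vertex. By convention $i^0=i$ and $0^-=0$, and $v_{i^+}=0$ if $i$ is a sink.

\begin{definition}\label{memory}
Three continuous homogeneous polynomial maps $D_-,D_0,D_+:H\to H$ of degree $d$ form an $\eta$-memory of the track if $|\ip{v_i}{v_k}|\le\eta$ for $i\ne k$ and, for every unit vector $y$,
\begin{align}
\|D_b(y)-\ip{v_i}{y}^dv_{i^b}\|&\le1-\ip{v_i}{y}^2+\eta\qquad\text{for all $i$ and $b\in\{-,0,+\}$},\label{D1}\\
\ip{D_0(y)}{y}&\le\sup_i\ip{v_i}{y}_++\eta.\label{D2}
\end{align}
\end{definition}

Inequality (\ref{D1}) implies $\|D_b(y)\|\le1+\eta$ on the unit sphere. Near the vertex $i$, the polygonal path through the vectors is parametrized by
\[
\gamma_i(s)=(1-|s|)v_i+s_+v_{i^+}+s_-v_{i^-},\qquad |s|\le1.
\]
We define a map $T$ that has access to this path only through $v_0$ and the memory. For $j=0,1$ put
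\[
\pi_j=\frac{(\|y_j\|-1/3)_+}{\max\{1/10,\ (\|y_0\|-1/3)_++(\|y_1\|-1/3)_+\}},
\]
and call $j$ active if $\pi_j>0$. For active $j$ let
\[
\bar y_j=y_j/\|y_j\|,\qquad u_j^b=D_b(\bar y_j),\qquad
\hat\gamma_j(s)=(1-|s|)u_j^0+s_+u_j^++s_-u_j^-,
\]
and let $s_j$ be the point of $[-3/4,3/4]$ nearest to $\ip{y_{1-j}}{u_j^+-u_j^-}$. With sums over the active indices, the distance from $y$ to the path is estimated by
\[
r=(1-\pi_0-\pi_1)+\sum_j\pi_je_j,\qquad e_j=\|\bar y_j-u_j^0\|+\|y-\hat\gamma_j(s_j)\|.
\]
Let $\rho>0$ be small. Define two continuous functions of $r$, linear on the remaining interval, by
\[
\tau=\begin{cases}1/10,&r\le\rho,\\-1/10,&r\ge2\rho,\end{cases}
\qquad
\omega=\begin{cases}1,&r\le2\rho,\\0,&r\ge3\rho.\end{cases}
\]
Finally, set
\begin{equation}\label{T}
T(y)=(1-\omega)v_0+\omega\sum_j\pi_j\hat\gamma_j(s_j+\tau).
\end{equation}
Points on the path move forward, points slightly off it move backward, and distant points go to $v_0$. We always have $\|T(y)\|\le1+\eta$.

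\begin{lemma}\label{snake}
There is $\rho\in(0,1)$, depending only on $d$, such that the following holds for every $\rho^2$-memory. If $\|T(y)-y\|\le\rho^2$, then $\ip{y}{v_i}\ge1/4$ for some terminal vertex $i$.
\end{lemma}

\begin{proof}
The implied constants in this proof do not depend on $\rho$. Suppose that $\|T(y)-y\|\le\rho^2$ and that
\begin{equation}\label{far}
\ip{y}{v_i}<1/4\qquad\text{for all terminal $i$}.
\end{equation}
A \emph{track point} is a point $\gamma_i(s)$ with $|s|\le1/2$, where $s\ge0$ if $i=0$. If $k$ is not a sink, every $\gamma_k(s)$ with $|s|\le1$ is a track point. Indeed, each edge $i\to i^+$ satisfies $\gamma_i(s)=\gamma_{i^+}(s-1)$ for $0\le s\le1$, and $\gamma_0(s)=v_0$ for $s\le0$. For such $k$, the functional $\ell_k(y)=\ip{y_{1-\chi(k)}}{v_{k^+}-v_{k^-}}$ satisfies
\begin{equation}\label{ell}
\ell_k(\gamma_k(s))=s+O(\rho^2)\quad(k\ne0),\qquad \ell_0(\gamma_0(s))=s_+.
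\end{equation}

\emph{Step 1.} Suppose that $y$ is within $\xi$ of a track point $\gamma_i(s)$, where $\rho^2\le\xi$ and $\xi$ is small. We claim that $r=O(\xi)$ and
\begin{equation}\label{local}
\sum_j\pi_j\hat\gamma_j(s_j+\tau)=\gamma_i(\tilde s+\tau)+O(\xi^2+\rho^2)
\quad\text{for some }\tilde s=s+O(\xi).
\end{equation}
Since $\ip{y}{v_i}\ge1/2-\xi$, the vertex $i$ is not terminal, $\chi(i)$ is active, and $\pi_0+\pi_1=1$. The other index can be active only if $|s|>1/3-\xi$. Hence each active $j$ is the colour of a vertex $k\in\{i,i^+,i^-\}$ that is not a sink and satisfies $\gamma_i(s)=\gamma_k(s')$, with $|s'|\le2/3+\xi$, and with $s'\ge0$ if $k=0$.

It follows that $\bar y_j=v_k+O(\xi)$, so $\ip{v_k}{\bar y_j}=1-O(\xi^2)$. By (\ref{D1}), $u_j^b=v_{k^b}+O(\xi^2+\rho^2)$. By (\ref{ell}), $s_j=s'+O(\xi)$. Thus $e_j=O(\xi)$ and
\[
\hat\gamma_j(s_j+\tau)=\gamma_k(s_j+\tau)+O(\xi^2+\rho^2).
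\]
If both indices are active, the two points $\gamma_k(s_j+\tau)$ lie on the same edge, along which $\gamma_i$ is affine. This proves the claim.

\emph{Step 2.} Suppose that $r<3\rho$. We claim that $y$ is within $O(\rho)$ of a track point. Some $j$ has $\pi_j\ge1/3$, and hence $e_j\le9\rho$. Then $\ip{u_j^0}{\bar y_j}\ge1-9\rho$, and (\ref{D2}) gives a vertex $k$ with $\ip{v_k}{\bar y_j}\ge1-10\rho$. In particular $\ip{y}{v_k}>1/4$, so $k$ is not a sink. By (\ref{D1}), $u_j^b=v_{k^b}+O(\rho)$. Therefore $y=\hat\gamma_j(s_j)+O(\rho)=\gamma_k(s_j)+O(\rho)$.

\emph{Step 3.} For small $\rho$, Step 1 has the following consequence:
\begin{equation}\label{on}
\text{if $y$ is within $O(\rho^2)$ of a track point, then $\omega=1$ and $\tau=1/10$.}
\end{equation}
If $\omega=0$, then $y=v_0+O(\rho^2)$, which contradicts (\ref{on}). So $\omega>0$. Steps 2 and 1 now give a track point $\gamma_i(s)=y+O(\rho)$, with $i$ not terminal, such that
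\begin{equation}\label{fix}
y=(1-\omega)v_0+\omega\gamma_i(\tilde s+\tau)+O(\rho^2),\qquad\tilde s=s+O(\rho).
\end{equation}
If $\omega=1$, then (\ref{on}) gives $\tau=1/10$. Applying $\ell_i$ to (\ref{fix}) yields $s=s+1/10+O(\rho)$, which is false. Hence $0<\omega<1$ and $\tau=-1/10$. Three cases remain.
\begin{itemize}
\item Let $i=0$. Applying $\ell_0$ gives $s=\omega(s-1/10)_++O(\rho)$, so $s=O(\rho)$. Then $\gamma_0(\tilde s+\tau)=v_0$ and $y=v_0+O(\rho^2)$, which contradicts (\ref{on}).
\item Let $i=0^+$. Since $\ell_i(v_0)=-1+O(\rho^2)$, applying $\ell_i$ gives $s\le s-1/10+O(\rho)$, which is false.
\item Otherwise $0\notin\{i,i^+,i^-\}$. The inner product of (\ref{fix}) with $v_0$ gives $1-\omega=O(\rho)$. Applying $\ell_i$ then gives $s=s-1/10+O(\rho)$, which is false.
\end{itemize}
So (\ref{far}) cannot hold.
\end{proof}

From now on we fix this $\rho$ and put $\eta=\rho^2$.

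\subsection{A polynomial system and its tensor}

Let $f_1,\ldots,f_9$ be the vectors $v_0$, $y_0$, $y_1$ and $D_b(y_j)$, and let $G$ be their Gram matrix. Formula (\ref{T}) writes $T(y)$ as a combination of the $f_k$ whose coefficients are functions of $G$ alone. These functions depend only on $d$. They are continuous on the positive semidefinite cone, because every term that divides by $\|y_j\|$ carries the factor $\pi_j$.

The map $\Theta(w)=4w/(1+\|w\|^2)$ is $4$-Lipschitz and bounded by $2$. Since $\|T\|\le2$, we have $T=\Theta(w)$ for
\[
w=\frac{T}{2+\sqrt{(4-\|T\|^2)_+}}.
\]
This $w$ is again a combination of the $f_k$ with coefficients continuous in $G$. For $\|y\|\le3$, the matrix $G$ stays in a fixed compact set of $9\times9$ matrices. The classical Weierstrass theorem therefore gives polynomials $q_1,\ldots,q_9$, depending only on $d$, such that $p(y)=\sum_kq_k(G)f_k$ satisfies
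\begin{equation}\label{weier}
\|\Theta(p(y))-T(y)\|\le\rho^2/2\qquad\text{for }\|y\|\le3.
\end{equation}

The degree of $p$ is large, and we lower it with extra variables. Compute $p(y)$ by a fixed sequence of assignments
\[
z_k=g_k(y,z_1,\ldots,z_{k-1}),\quad k=1,\ldots,L,\qquad z_L=p(y),
\]
where $L$ depends only on $d$ and each $z_k$ is a scalar or a vector of $H$. Each $g_k$ is one of $f_1,\ldots,f_9$, a constant scalar, a linear combination of earlier variables, or a product of two of them. A product may be an inner product or the product of a scalar with a scalar or a vector. On the Hilbert space $E$ of tuples $z=(a,y,z_1,\ldots,z_L)$, with $a\in\mathbb R$, define
\begin{equation}\label{Phi}
\Phi(z)=\big(4-\ip{z_L}{y},\ az_L,\ g_1,\ldots,g_L\big).
\end{equation}
This map has degree at most $d$ and depends affinely on $(D_-,D_0,D_+)$. We call $(a,y),z_1,\ldots,z_L$ the \emph{blocks} of $z$. We may add idle coordinates to a block, or as a new block. The map $\Phi$ does not depend on them and sends them to zero, and they do not affect the proofs below.

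\begin{lemma}\label{system}
There is $\epsilon'\in(0,1)$, depending only on $d$, such that the following holds for every $\eta$-memory.
\begin{description}
\item[\rm(i)] Let $\lambda\ge1$, and let $S$ be a skew-symmetric operator that preserves each block. If $\|\Phi(z)-\lambda z+Sz\|\le1$, then $\|z\|\le C$.
\item[\rm(ii)] If $\|\Phi(z)-z\|\le\epsilon'$, then $\|y\|\le3$ and $\ip{y}{v_i}\ge1/4$ for some terminal $i$.
\end{description}
\end{lemma}

\begin{proof}
The inner product of $(a,y)$ with the first block of $\Phi(z)$ is exactly $4a$. In (i) this gives $\lambda\|(a,y)\|^2\le5\|(a,y)\|$. The inner products with the other blocks give $\|z_k\|\le\|g_k\|+1$, and (i) follows by induction on $k$.

In (ii), $z$ is bounded by (i), and the $g_k$ are Lipschitz on bounded sets. So $z_L=p(y)+O(\epsilon')$. The first block gives $y=az_L+O(\epsilon')$ and then $a(1+\|z_L\|^2)=4+O(\epsilon')$. Thus $y=\Theta(p(y))+O(\epsilon')$. For small $\epsilon'$ we get $\|y\|\le3$ and, by (\ref{weier}), $\|T(y)-y\|\le\rho^2$. Now Lemma \ref{snake} applies.
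\end{proof}

Next we homogenize. Write $x=(x_0,x')\in\mathbb R\oplus E$, and let $\sigma\in(0,1)$ be small. For odd $m=d+1$ put
\[
Q(x)=\big(x_0^d+\sigma\|x'\|^d,\ x_0^d\,\Phi(x'/x_0)\big).
\]
For even $m=d+2$ we only need finite-dimensional $E$. We make the dimension of each block even, take a skew-symmetric orthogonal matrix $J$ that preserves the blocks, and put
\[
Q(x)=\big(0,\ x_0^{d+1}\Phi(x'/x_0)-x_0^dx'+\sigma\|x'\|^dJx'\big).
\]
Since $d$ is even, $Q$ is in both cases a homogeneous polynomial map of degree $m-1$. It is bounded by $C$ on the unit sphere. Let $y(x)$ be the $y$-component of $x'/x_0$. We set $y(x)=0$ if $x_0=0$ or if this component has norm greater than $3$.

\begin{proposition}\label{tensor}
There are $\sigma,\epsilon>0$, depending only on $d$, such that the following holds for every $\eta$-memory. If $\|x\|=1$ and $\|Q(x)-\lambda x\|\le\epsilon$ for some real $\lambda$, then $\ip{y(x)}{v_i}\ge1/4$ for some terminal $i$.
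\end{proposition}

\begin{proof}
We choose $\sigma$ first, and then $\epsilon$ much smaller than $\sigma^{d+2}$. Note that $|\lambda|\le C$.

Let $m$ be odd. The first component of $Q(x)$ is at least $2^{-d/2}\sigma$, so $|x_0|\ge c\sigma$. Put $z=x'/x_0$, divide both components by $x_0^d$, and eliminate $\lambda$. This gives
\[
\|\Phi(z)-(1+\sigma\|z\|^d)z\|\le2\epsilon|x_0|^{-d-1}.
\]
Let $m$ be even. The inner product of the second component with $Jx'$ gives $\sigma\|x'\|^{d+2}\le\epsilon+C|x_0|$, so again $|x_0|\ge c\sigma$. The first component gives $|\lambda|\le\epsilon/|x_0|$. Hence
\[
\|\Phi(z)-z+\sigma\|z\|^dJz\|\le2\epsilon|x_0|^{-d-2}.
\]
In both cases Lemma \ref{system}(i) gives $\|z\|\le C$. Therefore $\|\Phi(z)-z\|\le C\sigma+C\epsilon\sigma^{-d-2}\le\epsilon'$, and Lemma \ref{system}(ii) applies.
\end{proof}

In finite dimension we divide $Q$ by a fixed constant and write the result as ${\cal A}x^{m-1}$. We call $\cal A$ the \emph{tensor of} $(D_-,D_0,D_+)$. Its entries are affine functions of the coefficients of the $D_b$. If the $D_b$ form an $\eta$-memory, then $\|{\cal A}\|\le1$, and there is a constant $\epsilon_m>0$ such that
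\begin{equation}\label{key}
\text{every $\epsilon_m$-eigenvector $x$ of $\cal A$ has }\ip{y(x)}{v_i}\ge1/4\text{ for some terminal $i$}.
\end{equation}

\subsection{Quadratic maps on Hilbert space}

An infinite path has no terminal vertex. This leads to our first main result.

\begin{theorem}\label{hilbert}
On the real space $\ell_2$ there exist
\begin{description}
\item[\rm(i)] a continuous homogeneous quadratic map $Q$ with
\[
\inf\{\|Q(x)-\lambda x\|:\ \|x\|=1,\ \lambda\in\mathbb R\}>0;
\]
\item[\rm(ii)] a continuous polynomial map $\Psi$ of degree two that sends the closed unit ball into itself and satisfies $\inf_{\|x\|\le1}\|\Psi(x)-x\|>0$.
\end{description}
\end{theorem}

\begin{proof}
Take $d=2$, the track $0\to1\to2\to\cdots$ coloured by parity, an orthonormal basis $(v_i)$, and $D_b(y)=\sum_i\ip{v_i}{y}^2v_{i^b}$. The triangle inequality and Parseval's identity give (\ref{D1}) and (\ref{D2}). The spaces $E$ and $\mathbb R\oplus E$ are isometric to $\ell_2$, so (i) follows from Proposition \ref{tensor}.

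For (ii), put $V(z)=\Phi(z)-z$. By Lemma \ref{system}(ii), $\|V(z)\|>\epsilon'$ on $E$. We use the equivalent Hilbert norm
\[
\|z\|_*^2=a^2+\|y\|^2+\sum_{k=1}^L\alpha_k\|z_k\|^2 .
\]
On the ball $\|z\|_*\le5$, the size of $g_k$ is bounded in terms of $\alpha_1,\ldots,\alpha_{k-1}$. We can thus choose the weights $\alpha_k>0$ one after another so that $\alpha_k\|g_k\|^2\le1/L$ on this ball. Using $8a\le16+a^2$, we obtain there
\[
2\ip{V(z)}{z}_*\le8a-2a^2-2\|y\|^2+\sum_k\alpha_k(\|g_k\|^2-\|z_k\|^2)\le17-\|z\|_*^2 .
\]
Let $M$ bound $\|V\|_*$ on the ball, and let $h=\min\{1,8/M^2\}$. Then
\[
\|z+hV(z)\|_*^2\le25(1-h)+17h+h^2M^2\le25 .
\]
So $z\mapsto z+hV(z)$ maps the ball into itself and moves each point by at least a fixed distance. Rescaling the ball gives $\Psi$.
\end{proof}

The degree in (ii) cannot be lowered. For an affine self-map of the ball, the average of the first $k$ points of an orbit is moved by at most $2/k$.

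\section{A lower bound for deterministic methods}\label{secdet}

For comparison, we first record the standard bound for the symmetric case.

\begin{proposition}\label{sym}
If $\cal A$ is symmetric and $\|{\cal A}\|\le1$, then a feasible gradient method finds an $\epsilon$-eigenvector from any starting point with at most $4\epsilon^{-2}+1$ products.
\end{proposition}

\begin{proof}
On a great circle, $\phi$ is a trigonometric polynomial of degree at most $m$ that is bounded by $1/m$. By Bernstein's inequality, its second derivative is bounded by $m$. A step of angle $\|F(x)\|/m$ in the direction $-F(x)$ therefore decreases $\phi$ by at least $\|F(x)\|^2/(2m)$. The total decrease is at most $2/m$.
\end{proof}

In the rest of the paper $n$ is large, and $n$ is odd if $m$ is even. We take $\dim H_0=\dim H_1=\nu=\lfloor n/(4L+8)\rfloor$, and add idle coordinates so that $\dim E=n-1$. An array ${\cal D}\in H^{\otimes(d+1)}$ defines a map $D$ by $\ip{D(y)}{u}=\ip{{\cal D}}{u\otimes y^{\otimes d}}$. We fix a unit vector $v_0\in H_0$. The notation $o(1)$ and the words ``with high probability'' refer to $\nu\to\infty$.

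\subsection{Storing a long path}

Let $\Pi$ be an orthogonal projector in $H$ of rank at least $\nu/2$, and let $w$ be a centred Gaussian vector with covariance $\Pi/\operatorname{rank}\Pi$. For $1\le k\le d+1$, let $w^{:k:}$ be its Wick power, that is, the component of $w^{\otimes k}$ in the $k$-th Wiener chaos. It has mean zero. We use three standard facts.
\begin{description}
\item[\rm(G1)] For every linear map $B$ and every $q\ge2$,
\[
(\mathbb E\|Bw^{:k:}\|^q)^{1/q}\le C(q/\nu)^{k/2}\|B\|_F .
\]
Indeed, the covariance of $w^{:k:}$ is at most $k!(2/\nu)^kI$, and the $L^q$ norm of a chaos of order $k$ is at most $(q-1)^{k/2}$ times its $L^2$ norm \cite[Chapters 3 and 5]{Jan}.
\item[\rm(G2)] On $\|w\|\le2$, the polynomial $w^{:k:}$ is $C$-Lipschitz and $\|w^{:k:}-w^{\otimes k}\|_F\le C\nu^{-1/2}$. This follows from Wick's formula, because the covariance of $w$ has Frobenius norm at most $\sqrt{2/\nu}$.
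\item[\rm(G3)] If $f\ge0$ is $C$-Lipschitz on $\|w\|\le2$, then $f(w)\le2(\mathbb Ef^2)^{1/2}+\nu^{-1/4}$ except with probability $e^{-c\sqrt\nu}$. This is Gaussian concentration \cite{Led} around the set $\{f\le2(\mathbb Ef^2)^{1/2},\ \|w\|\le2\}$, whose probability is at least $1/2$.
\end{description}

Let $\theta>0$ be small, and put $K=4\log(3/\theta)$. Fix a $\theta$-net of the unit sphere of $H$ with at most $(3/\theta)^{2\nu}$ points. A \emph{test} is an array ${\cal X}=u\otimes y^{\otimes d}$ with $u$ and $y$ in the net. There are at most $e^{K\nu}$ tests. The Lipschitz bound from the introduction gives, for small $\theta$,
\begin{equation}\label{net}
\sup_{\|y\|=1}\|D(y)\|\le2\max_{\cal X}|\ip{{\cal D}}{{\cal X}}| .
\end{equation}
The constants $C$ below do not depend on $\theta$, nor on the numbers $\kappa$ and $\delta$ of the next lemma.

\begin{lemma}\label{mart}
Given $\theta$, there is $\kappa\in(0,\theta)$ such that the following holds for all small $\delta>0$ and large $\nu$. Let $\xi_1,\ldots,\xi_N$ be martingale differences, with $N\le\delta\nu^d$. Suppose that, for all $i$ and $q\ge2$, their conditional $L^q$ norms are at most
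\begin{description}
\item[\rm(a)] $C(q/\nu)^{(d+1)/2}$; or that they are at most
\item[\rm(b)] $C\beta_i(q/\nu)^{d/2}$, with predictable $\beta_i\in[0,\kappa]$ such that $\sum_i\beta_i^2\le1$.
\end{description}
Then $\xi_i'=\xi_i\mathbf 1_{\{|\xi_i|\le\kappa\}}$ satisfy $\mathbb P(|\sum_i\xi_i'|>\theta)\le2e^{-(K+1)\nu}$.
\end{lemma}

\begin{proof}
Write the bound as $a_iq^{k/2}$, where $k=d+1$ or $k=d$. Terms with $a_i=0$ vanish. Let $\mathbb E_i$ denote expectation given the past. Expanding the exponential shows that, for a small constant $c_0$,
\[
\mathbb E_i\big[\xi_i^2\exp(c_0|\xi_i/a_i|^{2/k})\big]\le Ca_i^2 .
\]
Put $\Lambda=(K+2)\nu/\theta$. In both cases
\[
\Lambda\kappa^{1-2/k}a_i^{2/k}\le C(K+2)\kappa^{1/3}/\theta,
\]
and we choose $\kappa$ so that this is at most $c_0$. Then $\Lambda|\xi_i'|\le c_0|\xi_i/a_i|^{2/k}$. For large $\nu$ we also have $|\mathbb E_i\xi_i'|\le\mathbb E_i\xi_i^2/\kappa\le C\Lambda a_i^2$. The inequality $e^x\le1+x+x^2e^{|x|}$ now gives $\mathbb E_ie^{\pm\Lambda\xi_i'}\le\exp(C\Lambda^2a_i^2)$.

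The sum $\sum_ia_i^2$ is at most $C\delta/\nu$ in case (a) and at most $C\nu^{-2}$ in case (b). So $C\Lambda^2\sum_ia_i^2\le\nu$ for small $\delta$ and large $\nu$. Markov's inequality gives the bound $2e^{\nu-\Lambda\theta}$.
\end{proof}

Let $w_0=v_0$ and $w_0^{:k:}=v_0^{\otimes k}$. We draw $w_1,\ldots,w_N$ in turn. Given the earlier vectors, $w_i$ is a Gaussian vector as above. Its projector $\Pi_i$ may depend on the earlier vectors and has its range in $H_{i\bmod2}$. Its Wick powers are taken with respect to this conditional law. Put $v_i=w_i/\|w_i\|$. For a directed graph on $\{0,\ldots,N\}$ define
\begin{equation}\label{arrays}
{\cal D}_0^\circ=\sum_iw_i^{:d+1:},\quad
{\cal D}_+^\circ=\sum_{i\to k}w_k\otimes w_i^{:d:},\quad
{\cal D}_-^\circ=v_0^{\otimes(d+1)}+\sum_{i\to k}w_i\otimes w_k^{:d:}.
\end{equation}
The vertex $i$ and the edge $i-1\to i$ contribute
\[
{\cal R}_i^0=w_i^{:d+1:},\qquad{\cal R}_i^+=w_i\otimes w_{i-1}^{:d:},\qquad{\cal R}_i^-=w_{i-1}\otimes w_i^{:d:}.
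\]
Applying (G1) first to $w_i$ and then to $w_{i-1}$ gives the following fact.
\begin{description}
\item[\rm(G4)] Let $i\ge2$, and let $\cal Y$ be determined by $w_1,\ldots,w_{i-2}$, with $\|{\cal Y}\|_F\le1$. Given these vectors, $\ip{{\cal R}_i^b}{{\cal Y}}$ has mean zero and satisfies the bound (a). For $b=0$, the array $\cal Y$ may also depend on $w_{i-1}$.
\end{description}
Hence Lemma \ref{mart} applies to such variables, separately for even $i$ and for odd $i$.

\begin{lemma}\label{store}
Let $\theta$ and then $\delta$ be small, and let $N\le\delta\nu^d$. Consider a track on $\{0,\ldots,N\}$, coloured by parity, in which all edges but at most one have the form $i-1\to i$. With high probability, the arrays (\ref{arrays}) form a $C\theta$-memory of this track.
\end{lemma}

\begin{proof}
By Gaussian tail bounds, with high probability $\|w_i\|=1+o(1)$ and $\ip{v_i}{v_k}=o(1)$, uniformly in $i\ne k$. By (G2), the terms of ${\cal D}_b^\circ$ are then within $o(1)$ of the arrays $v_{i^b}\otimes v_i^{\otimes d}$ in Frobenius norm. We index the terms by this $i$. For a unit vector $y$, put $c_i=\ip{v_i}{y}$. For every index set $I$ whose size is bounded independently of $\nu$, the Gram matrix of $(v_i)_{i\in I}$ tends to the identity, so
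\begin{equation}\label{bessel}
\sum_{i\in I}c_i^2\le1+o(1).
\end{equation}

Fix $b$ and a test ${\cal X}=u\otimes y^{\otimes d}$. Let $I$ index the terms whose inner product with $\cal X$ exceeds $\kappa$ in absolute value, together with the terms that involve $w_0$ or the exceptional edge. Terms of the first kind have $c_i^2\ge\kappa/2$. If there were more than $3/\kappa$ of them, then $\lceil3/\kappa\rceil$ of them would violate (\ref{bessel}). So $|I|\le C/\kappa$.

By (G4), Lemma \ref{mart} and a union bound, with high probability the other terms contribute $O(\theta)$, for all $b$ and all tests at once. Therefore
\[
\ip{D_b^\circ(y)}{u}=\sum_{k\in I}c_k^d\ip{v_{k^b}}{u}+O(\theta).
\]
Any one index $i$ may be added to $I$, at a cost of at most $\kappa+o(1)$. By (\ref{bessel}),
\[
|\ip{D_b^\circ(y)-c_i^dv_{i^b}}{u}|\le\sum_{k\in I\setminus\{i\}}c_k^2+O(\theta)\le1-c_i^2+O(\theta).
\]
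Since $d$ is even, $c_k^{d+1}\le(c_k)_+c_k^2$. Taking $b=0$ and $u=y$ thus gives
\[
\ip{D_0^\circ(y)}{y}\le\max_k(c_k)_++O(\theta).
\]
By (\ref{net}), the maps $D_b^\circ$ are bounded by $C$ on the unit ball, and so they are $C$-Lipschitz there. Both inequalities therefore pass from the net to the whole sphere with a further error $O(\theta)$.
\end{proof}

\subsection{A resisting oracle}

A measurement of the tensor of $(D_-,D_0,D_+)$ is a known constant plus $\sum_b\ip{{\cal M}_b}{{\cal D}_b}$, for three known arrays ${\cal M}_b$. Algorithm \ref{oracle} answers the measurements of a given method while it lengthens the path. Each change is orthogonal to everything measured before.

\begin{algorithm}[!htbp]
\caption{(A resisting oracle).}\label{oracle}
\begin{algorithmic}[1]
\STATE Let $N=\lfloor\delta\nu^d\rfloor$, ${\cal D}_0={\cal D}_-=v_0^{\otimes(d+1)}$, ${\cal D}_+=0$ and $P_{-1}=P_0=0$.
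\FOR{$i=1,\ldots,N$}
\STATE Put $\Delta_{i-1}=P_{i-1}-P_{i-2}$. Draw $w_i$, using the projector $\Pi_i$ onto
\[
\{w\in H_{i\bmod2}:\ \Delta_{i-1}(w\otimes w_{i-1}^{:d:})=0\}.
\]
\STATE For each $b$, add ${\cal R}_i^b-P_{i-1}{\cal R}_i^b$ to ${\cal D}_b$.
\STATE If $i\le N-2$, answer the next $\lfloor\nu/6\rfloor$ measurements from the current arrays, or fewer if the method stops.
\STATE Let $P_i$ be the orthogonal projector onto the span of all arrays ${\cal M}_b$ used so far.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The $\Delta_i$ are mutually orthogonal projectors of rank at most $\nu/2$. Hence $\Pi_i$ has rank at least $\nu/2$, as required, and $P_i$ has rank at most $\delta\nu^{d+1}$. For a deterministic method, $P_i$ is determined by $w_1,\ldots,w_i$.

\begin{theorem}\label{det}
Let $m\ge3$, and let $d=m-1$ for odd $m$ and $d=m-2$ for even $m$. There are $c,\epsilon_m>0$ such that the following holds for all large $n$, with $n$ odd if $m$ is even. For every deterministic method that makes at most $cn^{d+1}$ measurements, there is ${\cal A}\in\mathbb R^{[m,n]}$ with $\|{\cal A}\|\le1$ on which the method does not return an $\epsilon_m$-eigenvector.
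\end{theorem}

\begin{proof}
Choose $c$ so that $cn^{d+1}\le(N-2)\lfloor\nu/6\rfloor$, and run Algorithm \ref{oracle}. The final arrays agree with every answer that was given. They equal
\[
{\cal D}_b={\cal D}_b^\circ-\sum_{i=2}^NP_{i-1}{\cal R}_i^b,
\]
where ${\cal D}_b^\circ$ belongs to the path $0\to1\to\cdots\to N$. We show that, with high probability, the subtracted sums define maps of size $O(\theta)$ on the unit sphere. By the choice of $\Pi_i$,
\[
P_{i-1}{\cal R}_i^+=P_{i-2}{\cal R}_i^+,\qquad
P_{i-1}{\cal R}_i^-=P_{i-2}{\cal R}_i^-+\Delta_{i-1}{\cal R}_i^- .
\]

\emph{Each correction is small.} We claim that, with high probability, for all $i\ge2$,
\begin{equation}\label{small}
\|P_{i-1}{\cal R}_i^0\|_F,\ \|P_{i-2}{\cal R}_i^\pm\|_F\le C\sqrt\delta+o(1),\qquad
\|\Delta_{i-1}{\cal R}_i^-\|_F=o(1).
\end{equation}
We may assume that $\|w_i\|\le2$ for all $i$. The Frobenius norm of a projector is the square root of its rank. By (G1), the conditional second moments of the first and last quantities are at most $C\delta$ and $C\nu^{1-d}$. Then (G2) and (G3) give their bounds.

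For $P_{i-2}{\cal R}_i^\pm$, apply the same facts to $w_i$ with the earlier vectors fixed. This gives the bound $Ch_\pm(w_{i-1})+o(1)$, where
\[
h_+(w)=\nu^{-1/2}\|P_{i-2}(\,\cdot\otimes w^{:d:})\|_F,\qquad
h_-(w)=\nu^{-d/2}\|P_{i-2}(w\otimes\cdot\,)\|_F .
\]
The linear maps here are defined on spaces of dimension $2\nu$ and $(2\nu)^d$. So $h_\pm$ are $C$-Lipschitz on $\|w\|\le2$. By (G1),
\[
\mathbb E\big[h_\pm(w_{i-1})^2\mid w_1,\ldots,w_{i-2}\big]\le C\nu^{-d-1}\operatorname{rank}P_{i-2}\le C\delta .
\]
A second use of (G3), and a union bound over $i$, prove (\ref{small}). We decrease $\delta$ until all quantities in (\ref{small}) are below $\kappa$.

\emph{The corrections do not accumulate.} Fix a test $\cal X$. The variables
\[
\ip{{\cal R}_i^0}{P_{i-1}{\cal X}}\qquad\text{and}\qquad\ip{{\cal R}_i^\pm}{P_{i-2}{\cal X}}
\]
are covered by (G4). When (\ref{small}) holds, truncation at $\kappa$ does not change them. By Lemma \ref{mart}(a) and a union bound, with high probability their sums over $i$ are $O(\theta)$ for all tests.

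It remains to sum $\xi_i=\ip{{\cal R}_i^-}{\Delta_{i-1}{\cal X}}$. The numbers $\beta_i=\|\Delta_{i-1}{\cal X}\|_F$ are determined by $w_1,\ldots,w_{i-1}$, and $\sum_i\beta_i^2\le1$. At most $\kappa^{-2}$ indices have $\beta_i>\kappa$. By (\ref{small}), they contribute $o(1)$. By (G1), the variables
\[
\xi_i\mathbf 1_{\{\beta_i\le\kappa,\ \|w_{i-1}\|\le2\}}
\]
satisfy the hypothesis of Lemma \ref{mart}(b). Truncation again does not change them when (\ref{small}) holds. So with high probability this sum is also $O(\theta)$ for all tests.

\emph{The method fails.} By (\ref{net}) and Lemma \ref{store}, with high probability the final arrays form a $C\theta$-memory of the path. We choose $\theta$ at the outset so that $C\theta\le\eta$. The terminal vertices are $N-1$ and $N$. The output $x$ is determined by $w_1,\ldots,w_{N-2}$, and $\|y(x)\|\le3$. Hence, with high probability, $\ip{y(x)}{v_{N-1}}$ and $\ip{y(x)}{v_N}$ are $o(1)$.

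Fix an outcome with all these properties, and let $\cal A$ be the tensor of the final arrays. Then $\|{\cal A}\|\le1$. On input $\cal A$ the method receives the same answers and returns the same $x$. By (\ref{key}), $x$ is not an $\epsilon_m$-eigenvector.
\end{proof}

\begin{corollary}\label{tight}
Fix an odd $m\ge3$ and $0<\epsilon\le\epsilon_m$. The least worst-case cost for a deterministic method to find an $\epsilon$-eigenvector of every ${\cal A}\in\mathbb R^{[m,n]}$ with $\|{\cal A}\|\le1$ is $\Theta(n^m)$ measurements. It is $\Theta(n^{m-1})$ if only products are used and counted, and $\Theta(n^{m-2})$ if only Jacobians are used and counted.
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem \ref{det}. Forms of degree $k$ are determined by their values at $\binom{n+k-1}{k}\le n^k$ suitable points. So $n^{m-1}$ products, or $n^{m-2}$ Jacobians, determine the map ${\cal A}x^{m-1}$. A $Z$-eigenpair exists by \cite[Corollary 2.3]{CS}, and a search over a fine net of $\mathbb B$ finds an $\epsilon$-eigenvector.
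\end{proof}

\section{A lower bound for randomized methods}\label{secrand}

The tensor in Theorem \ref{det} depends on the choices of the method. Against a randomized method it has to be fixed in advance. We hide the path with a small Gaussian array instead, and lose a factor $n\log n$.

\begin{theorem}\label{rand}
Let $m$, $d$, $n$ and $\epsilon_m$ be as in Theorem \ref{det}. There is $c>0$, depending only on $m$, with the following property for large $n$. For every randomized method that makes at most $cn^d/\log n$ measurements, there is ${\cal A}\in\mathbb R^{[m,n]}$ with $\|{\cal A}\|\le1$ on which the method returns an $\epsilon_m$-eigenvector with probability less than $1/10$.
\end{theorem}

\begin{proof}
Let $N$ be the largest even integer not exceeding $\delta\nu^d$. Draw $w=(w_1,\ldots,w_N)$ independently, with $\Pi_i$ the projector onto $H_{i\bmod2}$. For a multiple $l$ of $4$ in $[N/3,2N/3]$, consider three graphs:
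\begin{itemize}
\item $\Gamma$ is the path $0\to1\to\cdots\to N$;
\item $\Gamma'$ is $\Gamma$ without the edge $l\to l+1$;
\item $\Gamma''$ is $\Gamma'$ with the new edge $N\to l+1$.
\end{itemize}
Thus $\Gamma''$ is a track that consists of a path and a cycle. Its terminal vertices are $l-1$ and $l$.

For each graph, we run the method on the tensor of ${\cal D}_b={\cal D}_b^\circ+\mu{\cal G}_b$. Here the ${\cal G}_b$ have independent standard normal entries, and $\mu=c_1\nu^{-1/2}$. Take $\theta$, $\delta$ and $c_1$ small. By (\ref{net}) and a Gaussian union bound, the noise defines maps of size at most $\eta/2$ with high probability. By Lemma \ref{store}, the arrays for $\Gamma''$ then form an $\eta$-memory with high probability.

Regard ${\cal D}=({\cal D}_-,{\cal D}_0,{\cal D}_+)$ as one vector. After Gram--Schmidt orthogonalization, we may assume that the method measures it along exactly $t\le cn^d/\log n$ orthonormal directions ${\cal M}_1,\ldots,{\cal M}_t$. The answers are $\ip{{\cal M}_s}{{\cal D}^\circ}+\mu\zeta_s$, where $\zeta_s$ is standard normal given $w$, the seed and the earlier answers. Let $Y$ consist of the seed and all answers.

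\emph{A typical edge is almost independent of $Y$.} Each answer has second moment at most $CN^2$. The normal law has the largest entropy for a given second moment, so the mutual information satisfies
\[
I(w;Y)\le\frac t2\log(CN^2/\mu^2)\le Ct\log\nu .
\]
For disjoint groups of the independent vectors $w_i$, the mutual informations with $Y$ add up to at most $I(w;Y)$. Put $\iota=Ct\log\nu/N$ with a suitable $C$. This number is as small as we wish if $c$ is small.

The graph $\Gamma$ does not depend on $l$. We can therefore fix $l$ so that $I(w_{l-1},w_l,w_{l+1};Y)\le\iota$ under $\Gamma$. Under $\Gamma''$, rotating the cycle by two steps preserves the law of $w$ and leaves the arrays unchanged. So the disjoint pairs $(w_{l+2},w_{l+3}),\ldots,(w_N,w_{l+1})$ carry equal information, and $I(w_N,w_{l+1};Y)\le\iota$ under $\Gamma''$.

\emph{Deleting such an edge is not noticed.} Consider the edge $l\to l+1$ under $\Gamma$, or the edge $N\to l+1$ under $\Gamma''$. Let $\cal E$ be its contribution to ${\cal D}^\circ$, and put
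\[
Z=\sum_{s=1}^t\ip{{\cal M}_s}{{\cal E}}^2 .
\]
If the two vectors of the edge were independent of $Y$, then (G1) would give $\mathbb EZ\le Ct\nu^{-d-1}$. By Pinsker's inequality, their joint law with $Y$ is within $\sqrt\iota$ of the product law in total variation. Hence
\[
\mathbb P(Z>10^{-4}\mu^2)\le\sqrt\iota+Ct\nu^{-d-1}\mu^{-2}\le0.01
\]
for small $c$ and large $n$.

Now fix $w$, and compare the runs with and without $\cal E$. Stop each run just before the measurement that would take the partial sum of $Z$ above $10^{-4}\mu^2$. By the chain rule, the relative entropy of the stopped runs is at most $10^{-4}/2$. Their distance in total variation is thus at most $0.005$. Averaging over $w$ and adding the probability of stopping, we see that deleting the edge changes the law of $(w,Y)$ by at most $0.015$. Both deletions lead to $\Gamma'$. So the laws of $(w,Y)$ under $\Gamma$ and $\Gamma''$ differ by at most $0.03$.

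\emph{The method fails.} Consider the event that the output $x$ has $\ip{y(x)}{v_i}\ge1/4$ for $i=l-1$ or $i=l$. If these two vectors were independent of $Y$, its probability would be $o(1)$. By the choice of $l$, its probability under $\Gamma$ is at most $\sqrt\iota+o(1)$. Under $\Gamma''$ it is therefore at most $0.04+o(1)$.

Condition on the event that the arrays for $\Gamma''$ form an $\eta$-memory. Then $\|{\cal A}\|\le1$, and by (\ref{key}) the average probability of success is at most $0.04+o(1)$. Some tensor attains at most this average.
\end{proof}

The constant $\epsilon_m$ is very small. At the price of a higher order, it can be replaced by any number below $1$. This is the largest possible range, since every unit vector is a $1$-eigenvector when $\|{\cal A}\|\le1$.

\begin{corollary}\label{amp}
For every $\epsilon\in(0,1)$ and every integer $k\ge1$ there is an odd order $m'$ such that the following holds for large $n$. For every randomized method that accesses the tensor only through at most $n^k$ Jacobians, there is ${\cal A}'\in\mathbb R^{[m',n]}$ with $\|{\cal A}'\|\le1$ on which it returns an $\epsilon$-eigenvector with probability less than $1/10$.
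\end{corollary}

\begin{proof}
Take an odd $m\ge k+4$. Let $h$ be a polynomial that is within $(1-\epsilon)/4$ of the function $(1+\epsilon)/(2\max\{\sqrt s,\epsilon_m\})$ on $[0,1]$. For ${\cal A}\in\mathbb R^{[m,n]}$ with $\|{\cal A}\|\le1$, put
\[
\tilde F(x)=h(\|F(x)\|^2)F(x).
\]
On $\mathbb B$ this field is tangent and has norm at most $1$. Its norm exceeds $\epsilon$ wherever $\|F(x)\|>\epsilon_m$.

Since $m$ is odd, $\tilde F$ is an even polynomial map. Multiplying its homogeneous parts by powers of $\|x\|^2$ gives a tensor ${\cal A}'$ with ${\cal A}'x^{m'-1}=\tilde F(x)$ on $\mathbb B$. Its order $m'$ is odd and depends only on $m$ and $\epsilon$. Every $\epsilon$-eigenvector of ${\cal A}'$ is an $\epsilon_m$-eigenvector of $\cal A$.

A Jacobian for ${\cal A}'$ is determined by the Jacobian for $\cal A$ at the same point. The given method therefore yields one for $\cal A$ with $n^{k+2}=o(n^{m-1}/\log n)$ measurements, and Theorem \ref{rand} applies.
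\end{proof}

\section{Conclusion}\label{con}

Dimension-independent iteration counts for the $Z$-eigenvalue problem do not extend from symmetric tensors to general ones. In odd order, and at a fixed small residual, the best deterministic Newton-type method needs $\Theta(n^{m-2})$ Jacobians in the worst case, the same order as complete interpolation. This does not rule out global and quadratic convergence, but it bounds from below the length of the global phase. The same construction shows that quadratic self-maps of the Hilbert ball can lack approximate fixed points.

Two gaps remain. In odd order, our randomized bound is a factor $n\log n$ below the deterministic one. For $m=3$ and $m=4$ it forces $\Omega(n/\log n)$ products, but it says nothing about the number of Jacobians. For even order and odd dimension, the deterministic cost is only known to lie between $cn^{m-1}$ and $n^m$ measurements.

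\begin{thebibliography}{99}
\bibitem{ABBC} N. Agarwal, N. Boumal, B. Bullins and C. Cartis, Adaptive regularization with cubics on manifolds, Math. Program. 188 (2021).
\bibitem{AC} D. Azagra and M. Cepedello Boiso, Smooth Lipschitz retractions of starlike bodies onto their boundaries in infinite-dimensional Banach spaces, Bull. London Math. Soc. 33 (2001).
\bibitem{BJKS} Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar, An information statistics approach to data stream and communication complexity, J. Comput. System Sci. 68 (2004).
\bibitem{BS} Y. Benyamini and Y. Sternfeld, Spheres in infinite-dimensional normed spaces are Lipschitz contractible, Proc. Amer. Math. Soc. 88 (1983).
\bibitem{CS} D. Cartwright and B. Sturmfels, The number of eigenvalues of a tensor, Linear Algebra Appl. 438 (2013).
\bibitem{CHZ} L. Chen, L. Han and L. Zhou, Computing tensor eigenvalues via homotopy methods, SIAM J. Matrix Anal. Appl. 37 (2016).
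\bibitem{GP} M. G\"o\"os and T. Pitassi, Communication lower bounds via critical block sensitivity, SIAM J. Comput. 47 (2018).
\bibitem{HZ} C. He and S. Zhang, Proximal point Newton methods for nonconvex optimization, arXiv:2610.36256 (2026).
\bibitem{HL} C. J. Hillar and L.-H. Lim, Most tensor problems are NP-hard, J. ACM 60 (2013).
\bibitem{HPV} M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complexity 5 (1989).
\bibitem{JWN} A. Jaffe, R. Weiss and B. Nadler, Newton correction methods for computing real eigenpairs of symmetric tensors, SIAM J. Matrix Anal. Appl. 39 (2018).
\bibitem{Jan} S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.
\bibitem{Kak} S. Kakutani, Topological properties of the unit sphere of a Hilbert space, Proc. Imp. Acad. Tokyo 19 (1943).
\bibitem{KM} T. G. Kolda and J. R. Mayo, Shifted power method for computing tensor eigenpairs, SIAM J. Matrix Anal. Appl. 32 (2011).
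\bibitem{KH} D. Krotov and J. J. Hopfield, Dense associative memory for pattern recognition, Advances in Neural Information Processing Systems 29 (2016).
\bibitem{Led} M. Ledoux, The Concentration of Measure Phenomenon, American Mathematical Society, 2001.
\bibitem{LBX} D.-H. Li, X. Bai and J. Xu, Feasible Newton's methods for symmetric tensor $Z$-eigenvalue problems, arXiv:2203.06842 (2022).
\bibitem{Lim} L.-H. Lim, Singular values and eigenvalues of tensors: a variational approach, Proc. IEEE CAMSAP (2005).
\bibitem{LS} P. K. Lin and Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, Proc. Amer. Math. Soc. 93 (1985).
\bibitem{NS} A. S. Nemirovskii and S. M. Semenov, On polynomial approximation of functions on Hilbert space, Math. USSR-Sb. 21 (1973).
\bibitem{NY} A. S. Nemirovski and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
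\bibitem{New} C. M. Newman, Memory capacity in neural network models: rigorous lower bounds, Neural Networks 1 (1988).
\bibitem{NZ} J. Nie and X. Zhang, Real eigenvalues of nonsymmetric tensors, Comput. Optim. Appl. 70 (2018).
\bibitem{Qi} L. Qi, Eigenvalues of a real supersymmetric tensor, J. Symbolic Comput. 40 (2005).
\bibitem{Rub} A. Rubinstein, Settling the complexity of computing approximate two-player Nash equilibria, Proc. IEEE FOCS (2016).
\bibitem{Tao} T. Tao, Finite time blowup for an averaged three-dimensional Navier--Stokes equation, J. Amer. Math. Soc. 29 (2016).
\end{thebibliography}

\end{document}
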